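# SECOND-ORDER IMPROVEMENT OF THE SAMPLE GINI INDEX: THE ROLE OF THE KERNEL METHOD

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION AND PROBLEM STATEMENT

Comparisons of income inequality across regions and periods rest very often on the Gini index $R$. In practice $R$ is replaced by the Gini index $\hat R_0$ of a sample, whose asymptotic normality goes back to Hoeffding (1948). This statistic tends to understate inequality, and much work has been devoted to its bias. Deltas (2003) proposed multiplying it by $n/(n-1)$; see also Davidson (2009). More recently, Baydil *et al.* (2025) proved that the corrected statistic is exactly unbiased for gamma populations, and Vila and Saulo (2025) computed its bias for gamma mixtures. A correction of the bias also changes the variance, however, and need not reduce the mean squared error.

Conti and Giorgi (2001) followed another route. They estimated the income density by the kernel method, with bandwidth $h$, and took the Gini index $\hat R_h$ of the estimate. They showed that $\hat R_h$ is consistent if $h\to0$, and asymptotically normal around $R$ if $h=o(n^{-1/2})$. The limit law is the same as without smoothing. It is therefore natural to ask whether estimating the density is of any use in estimating $R$. Can the bandwidth be chosen so that $\hat R_h$ is better than $\hat R_0$ for all regular populations? If so, could the same be achieved without looking at the density?

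The comparison must be made at the order $n^{-2}$ of the mean squared error, as in Hodges and Lehmann (1970). Silverman and Young (1987) gave a criterion for smoothing to help in estimating a functional, and its outcome depends on the unknown population; see also Hall, DiCiccio and Romano (1989). Improvements that hold throughout a model are the subject of second-order admissibility, developed for parametric families by Levit (1980) and Ghosh and Sinha (1981). We are not aware of a nonparametric improvement of this kind for the Gini index.

In this paper we give one, for positive incomes with finite variance. The bandwidth is determined by the height of the highest mode of a preliminary kernel estimate. Uniformly over all populations with bounded coefficient of variation, the resulting estimator loses at most $o(n^{-2})$ with respect to $\hat R_0$. It gains a positive multiple of $n^{-2}$ whenever the population has a density $f$ with $x^2f(x)$ bounded (Proposition 2). No smoothness or shape of $f$ is assumed.

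We then show that a rule of this kind cannot be replaced by the usual corrections. For populations with a given finite support, no estimator improves on $\hat R_0$ at the order $n^{-2}$ in a locally uniform way (Proposition 4). Consequently, for incomes in a compact interval, any correction by a smooth function of finitely many sample moments or $V$-statistics that gains at this order for some population must lose for some smooth density (Proposition 5).

## 2. CHOICE OF THE BANDWIDTH: BASICS AND A BOUND FOR THE INFLUENCE FUNCTION

Let $X_1,\dots,X_n$, $n\ge2$, be independent copies of an income $X>0$ with distribution $F$ and finite mean $\mu$. Put $\Delta=\mathrm E|X_1-X_2|$ and $R=\Delta/(2\mu)$, and let $\hat\mu$ be the sample mean. Let $K$ be a symmetric density with finite first moment, and let $\xi,\xi'$ be independent with density $K$. The Gini index of the kernel estimate is

$$\hat R_h=\frac1{2n^2\hat\mu}\sum_{i,j}\mathrm E_{\xi,\xi'}|X_i-X_j+h(\xi-\xi')|=\frac1{2n^2\hat\mu}\sum_{i,j}\mathrm E_{\xi,\xi'}\max\{|X_i-X_j|,\,h|\xi-\xi'|\},\tag{1}$$

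where the second equality follows from the symmetry of $\xi-\xi'$. The function $h\mapsto\hat R_h$ is continuous. Because of the terms with $i=j$, it increases strictly from $\hat R_0$ to infinity. Choosing a bandwidth is thus the same as choosing an upward correction of $\hat R_0$, and the problem is to find the right correction.

Consider the share of total income received by those whose log-income is at most $t$,

$$G(t)=\mu^{-1}\mathrm E[X\,1\{\log X\le t\}].$$

Let $M$ be the essential supremum of the density of $G$, with $M=\infty$ if there is no density. If $F$ has density $f$, then $M=\operatorname{ess\,sup}x^2f(x)/\mu$. Put

$$c=\frac1{12M+2}\in[0,1/2].$$

Fix a Lipschitz probability density $L$ supported in $[-1,1]$, and write $L_b(t)=L(t/b)/b$ for $0<b\le1$. The preliminary step consists in computing

$$\hat M=\max_t\frac1{n\hat\mu}\sum_{i=1}^nX_iL_b(t-\log X_i),\qquad \hat c=\frac1{12\hat M+2}.$$

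The bandwidth $\hat h$ is then defined as the unique solution of

$$\hat R_{\hat h}=\hat R_0+\frac{\hat c}{n}.\tag{2}$$

This estimator is scale invariant, and its value does not depend on $K$. It lies in $[0,1]$, since $\hat R_0\le1-1/n$.

The population counterparts of $\hat M$ and $\hat c$ are

$$M_b=\max_t\int L_b(t-s)\,dG(s),\qquad c_b=\frac1{12M_b+2}.$$

Clearly $M_b\le M$, so that $c_b\ge c$.

The influence function of $R$ is

$$I(x)=q(x)-R,\qquad\text{where}\quad q(x)=\frac{\mathrm E|x-X|-Rx}{\mu}.$$

Note that $\mathrm E\,q(X)=R$. The following inequality explains the definition of $c$.

*Proposition 1.* For every $x>0$ and $0<b\le1$,

$$q(x)\ge c\qquad\text{and}\qquad q(x)\ge c_b-\tfrac32b.\tag{3}$$

*Proof.* Let $X^*$ have distribution $y\,dF(y)/\mu$, and let $V,V'$ be independent copies of $1/X^*$. Then

$$\mathrm E|V-1/x|=\frac{\mathrm E|x-X|}{\mu x},\qquad \mathrm E|V-V'|=\frac{2R}{\mu}.$$

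We use the well-known identity (see, for instance, Gneiting and Raftery, 2007)

$$\mathrm E|V-v|-\tfrac12\mathrm E|V-V'|=\int\big(\Pr(V\le w)-1\{w\ge v\}\big)^2dw .$$

Taking $v=1/x$ and substituting $w=e^{-s}/x$, we obtain $q(x)=J(G,\log x)$, where

$$J(G,t)=\int_{\mathbb R}\big(G(t+s)-1\{s>0\}\big)^2e^{-s}\,ds.$$

In particular $q\ge0$, which proves the first inequality if $M=\infty$.

Now let $G$ be any distribution function with a density bounded by $M<\infty$. Put $\ell=1/M$, $\ell_1=\ell G(t)$ and $\ell_2=\ell-\ell_1$. Since $G$ is $M$-Lipschitz,

$$\ell^2J(G,t)\ge\int_0^{\ell_1}(\ell_1-s)^2e^{s}ds+\int_0^{\ell_2}(\ell_2-s)^2e^{-s}ds=\ell^2-2\ell\ell_1-2\ell+2e^{\ell_1}(1-e^{-\ell}).$$

The last expression is smallest when $e^{\ell_1}=\ell/(1-e^{-\ell})$. With $y=\ell/2$, this gives

$$J(G,t)\ge\frac1y\log\frac{\sinh y}{y}.$$

We claim that

$$\log\frac{\sinh y}{y}\ge\frac{y^2}{6+2y}.$$

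For $y\le4$, the inequalities $\sinh y/y\ge1+y^2/6$ and $\log(1+u)\ge2u/(2+u)$ show that the left side is at least $y^2/(6+y^2/2)$, which is enough. For $y\ge4$, the derivative of the left side is $\coth y-1/y\ge3/4$, while that of the right side is less than $1/2$. The claim follows. Hence

$$J(G,t)\ge\frac{y}{6+2y}=\frac1{12M+2},\tag{4}$$

and the first inequality in (3) is proved.

For the second, let $|u|\le b$. Changing $s$ into $s+u$, and then moving the jump of the indicator back to $0$, we find

$$J(G(\cdot-u),t)\le e^{-u}\big(J(G,t)+|e^u-1|\big)\le e^bJ(G,t)+e^b-1 .$$

Since $J$ is convex in $G$, the same bound holds for $J(L_b*G,t)$. The distribution function $L_b*G$ has a density bounded by $M_b$, so (4) gives $c_b\le e^bq(x)+e^b-1$. Therefore $q(x)\ge(1-b)(1+c_b)-1\ge c_b-3b/2$. ∎

## 3. MEAN SQUARED ERROR OF THE KERNEL ESTIMATOR

For an estimator $T_n$ of $R$, define the normalized excess risk

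$$d_n(T_n,F)=n^2\left\{\mathrm E(T_n-R)^2-\mathrm E(\hat R_0-R)^2\right\}.$$

Comparisons at this order must be uniform in $F$, at least locally, in order to exclude superefficiency effects. Our main result is a uniform bound.

*Proposition 2.* Let $B\ge1$. There is a constant $C$, depending only on $B$ and $L$, such that

$$d_n(\hat R_{\hat h},F)\le-\frac1{(12M+2)^2}+C\left(b+\frac1{b\sqrt n}\right)\tag{5}$$

for all $n\ge2$, all $0<b\le1$, and all distributions $F$ on $(0,\infty)$ with $\mathrm EX^2\le B\mu^2$.

*Proof.* By scale invariance we may take $\mu=1$. Put $\varepsilon=1/(b\sqrt n)$. The symbol $C$ denotes constants depending only on $B$ and $L$. From (2),

$$d_n(\hat R_{\hat h},F)=\mathrm E\hat c^2+2n\,\mathrm E[\hat c(\hat R_0-R)].\tag{6}$$

Write $\hat c=\hat\mu/Z$, where

$$Z=\max_t\frac1n\sum_{i=1}^nX_i\{12L_b(t-\log X_i)+2\}.$$

Let $Z_i$ be obtained from $Z$ by deleting the $i$-th term of the sum, keeping the factor $1/n$. Put $Z_*=\min_iZ_i$ and $z=1/c_b\ge2$.

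Let $a_i$ be the $i$-th term, including the factor $1/n$, evaluated at a point where the maximum defining $Z$ is attained. Then $Z=\sum a_i$ and $Z-a_i\le Z_i\le Z$. Hence

$$0\le Z-Z_i,\qquad\sum_{i=1}^n(Z-Z_i)\le Z,\qquad Z-Z_*\le\frac{C}{nb}\max_iX_i .\tag{7}$$

The first two relations are the self-bounding property of Boucheron, Lugosi and Massart (2000).

Next, let

$$D=\sup_t\Big|\frac1n\sum_iX_i1\{\log X_i\le t\}-G(t)\Big|.$$

Symmetrization, followed by Doob's maximal inequality for the signed partial sums of the ordered observations, gives $\mathrm ED^2\le16B/n$. We have $|\hat\mu-1|\le D$, and integration by parts gives $|Z-z|\le CD/b$. Also $\mathrm E\max_iX_i\le\sqrt{nB}$. Thus

$$\big(\mathrm E(Z-z)^2\big)^{1/2}+\mathrm E|Z_*-z|+\mathrm E|\hat\mu-1|\le C\varepsilon.\tag{8}$$

If $Z\ge1$, then $|\hat c-c_b|=|\hat\mu-c_bZ|/Z\le|\hat\mu-1|+|Z-z|$. The same bound holds if $Z<1$, since then $|Z-z|>1$. It follows that

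$$\mathrm E\hat c^2\le c_b^2+C\varepsilon.\tag{9}$$

To treat the second term of (6), put $\rho(u)=1/\max(u,1)$. This function is nonincreasing, $1$-Lipschitz and bounded by $1$, and $\rho(z)=c_b$. We have $\hat c=\hat\mu\rho(Z)$ unless $Z<1$, and in that case $\hat\mu<1/2$. The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and Chernoff's bound give $\Pr(\hat\mu<1/2)\le e^{-n/(8B)}$. Therefore

$$n\,\mathrm E[\hat c(\hat R_0-R)]\le\mathrm E\big[\rho(Z)\,n\hat\mu(\hat R_0-R)\big]+ne^{-n/(8B)},\tag{10}$$

and the last term is at most $C\varepsilon$.

Let $H(x,y)=|x-y|-R(x+y)$. Then $\mathrm EH(x,X)=I(x)$ and $H(x,x)=-2Rx$. Hoeffding's decomposition gives the exact identity

$$n\hat\mu(\hat R_0-R)=\frac1{2n}\sum_{i,j}H(X_i,X_j)=-R\hat\mu+\frac{n-1}n\sum_iI(X_i)+Q,\tag{11}$$

where

$$Q=\frac1n\sum_{i<j}\{H(X_i,X_j)-I(X_i)-I(X_j)\}.$$

The summands of $Q$ are centred and orthogonal, and $|H(x,y)|\le x+y$. Thus $\mathrm EQ=0$ and $\mathrm EQ^2\le2B$. By (8),

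$$\mathrm E[\rho(Z)Q]=\mathrm E[(\rho(Z)-c_b)Q]\le C\varepsilon,\qquad-R\,\mathrm E[\rho(Z)\hat\mu]\le-Rc_b+C\varepsilon.\tag{12}$$

It remains to bound the linear term. Let $m=\inf_{x>0}q(x)$, so that $0\le m\le R\le1$ and $-I\le R-m$. The variable $Z_i$ is independent of $X_i$, and $\rho(Z_i)\ge\rho(Z)$. Hence

$$\mathrm E[\rho(Z)I(X_i)]=\mathrm E\big[-I(X_i)\{\rho(Z_i)-\rho(Z)\}\big]\le(R-m)\,\mathrm E[\rho(Z_i)-\rho(Z)].$$

Moreover $\rho(Z_i)-\rho(Z)\le(Z-Z_i)\rho(Z)\rho(Z_i)$. By (7),

$$\sum_i\{\rho(Z_i)-\rho(Z)\}\le Z\rho(Z)\rho(Z_*)\le\rho(Z_*).$$

Using (8) once more, we obtain

$$\frac{n-1}{n}\sum_i\mathrm E[\rho(Z)I(X_i)]\le(R-m)c_b+C\varepsilon.\tag{13}$$

The terms $Rc_b$ in (12) and (13) cancel. From (6) and (9)–(13),

$$d_n(\hat R_{\hat h},F)\le c_b^2-2mc_b+C\varepsilon .$$

By Proposition 1, $m\ge c_b-3b/2$. The right side is therefore at most $-c_b^2+3b/2+C\varepsilon$. Since $c_b\ge c$, (5) follows. ∎

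*Remark 1.* The remainder in (5) tends to zero if $b\to0$ and $b\sqrt n\to\infty$. In particular, the customary order $b=n^{-1/5}$ may be used in the preliminary step. On every class where $\mathrm EX^2/\mu^2$ and $M$ are bounded, $\hat R_{\hat h}$ then has strictly smaller mean squared error than $\hat R_0$ at all members of the class, as soon as $n$ is large enough. The quantity $M$ is finite for the lognormal, gamma, Weibull, Pareto, Dagum and Singh–Maddala populations with finite variance, and for their finite mixtures. Multimodality, and ties between the heights of the modes, cause no difficulty.

*Remark 2.* No nonrandom bandwidth $h>0$ can satisfy (5). By (1), $\hat R_h\ge h\,\mathrm E|\xi-\xi'|/(2n\hat\mu)$. Multiplying all incomes by a small constant makes this arbitrarily large, while $R$, $M$, $B$ and the distribution of $\hat R_0$ do not change.

The next result shows that $\hat h$ is of order $n^{-1/2}$, exactly at the boundary of the range in which Conti and Giorgi (2001) centre their limit theorem at $R$.

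*Proposition 3.* Suppose that $\mathrm EX^2<\infty$, that $M<\infty$, and that the density $f$ is square integrable. Suppose also that $K$ has finite variance $\sigma_K^2$. If $b\to0$ and $b\sqrt n\to\infty$, then

$$n\hat h^2\ \xrightarrow{p}\ \frac{\mu}{(12M+2)\,\sigma_K^2\int f^2}.$$

*Proof.* The density of $L_b*G$ tends almost everywhere to that of $G$, and $M_b\le M$. Hence $M_b\to M$, and the bound preceding (9) gives $\hat c\to c$ in probability.

Take $h=\kappa n^{-1/2}$ with $\kappa>0$ fixed, and put $k_h(u)=\mathrm E(h|\xi-\xi'|-|u|)_+$. By (1),

$$2\hat\mu\,n(\hat R_h-\hat R_0)=h\,\mathrm E|\xi-\xi'|+\frac1n\sum_{i\ne j}k_h(X_i-X_j).$$

We have $k_h(u)=hk_1(u/h)$, $\int k_1=2\sigma_K^2$ and $\sup k_h=O(h)$. The density of $X_1-X_2$ is bounded and continuous, with value $\int f^2$ at zero. Therefore

$$\mathrm Ek_h(X_1-X_2)\sim2\sigma_K^2h^2\int f^2,\qquad\mathrm Ek_h^2(X_1-X_2)=O(h^3).$$

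The last term of the preceding identity thus has variance $O(nh^3)=o(1)$. It follows that $n(\hat R_h-\hat R_0)\to\kappa^2\sigma_K^2\int f^2/\mu$ in probability. Since $\hat R_h$ is increasing in $h$, the conclusion follows from (2). ∎

## 4. LIMITS TO THE IMPROVEMENT: DISCRETE POPULATIONS AND MOMENT CORRECTIONS

The gain guaranteed by (5) vanishes for discrete populations. We now show that this is not a defect of the particular rule (2).

Fix incomes $0<x_1<\dots<x_k$, with $k\ge2$. Let $\Sigma$ be the open simplex of the distributions $p=(p_1,\dots,p_k)$ with this support. The proof below uses integration against a smooth prior, as in Levit (1980). The integral condition behind it is a counterpart of the one-parameter criterion of Ghosh and Sinha (1981).

*Proposition 4.* Let $T_n$ be any estimators such that

$$\limsup_n\ \sup_{p\in\mathcal K}d_n(T_n,p)\le0\qquad\text{for every compact }\mathcal K\subset\Sigma.$$

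Then $\liminf_n\sup_{p\in O}d_n(T_n,p)\ge0$ for every nonempty open set $O\subset\Sigma$.

*Proof.* The index $R$ is a smooth function of $p$ on a neighbourhood of the closed simplex. Consider the vector field $v_j(p)=p_jI(x_j)$, where $I$ is computed at $p$. It is tangent to the simplex and to all its faces, so its flow is defined for all times and preserves $\Sigma$. We write $\partial_v$ for the derivative along $v$. Then

$$\partial_vR=\mathrm EI(X)^2,\qquad\partial_v\mu=\mathrm E[XI(X)].$$

*(a) A lower bound for the average risk.* Let $r(x,y)$ be the second differential of $R$ at $p$ in the directions $\delta_x-p$ and $\delta_y-p$. Put $\beta=\frac12\mathrm E\,r(X,X)$. Differentiating the identity $2\mu R=\Delta$ twice in the direction $\delta_x-p$ gives

$$2\mu\,r(x,x)+4(x-\mu)I(x)=2\Delta-4\,\mathrm E|x-X|.$$

On taking expectations, we get

$$\beta=-R-\mu^{-1}\mathrm E[XI(X)]=-R-\partial_v\log\mu.\tag{14}$$

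By Taylor's formula,

$$n(\hat R_0-R)=\sum_iI(X_i)+\beta+\frac1{2n}\sum_{i\ne j}r(X_i,X_j)+\zeta,\qquad\sup_p\mathrm E\zeta^2=O(1/n).$$

Let $\phi=n(T_n-\hat R_0)$, $u(p)=\mathrm E\phi$ and $s(p)=(\mathrm E\phi^2)^{1/2}$. Thus $|u|\le s$, and $u$ is a homogeneous polynomial of degree $n$ in $p$. Direct differentiation gives

$$\mathrm E\Big[\phi\sum_iI(X_i)\Big]=\partial_vu,\qquad\mathrm E\Big[\phi\sum_{i\ne j}r(X_i,X_j)\Big]=Au,$$

where $A=\sum_{j,l}p_jp_l\,r(x_j,x_l)\,\partial_j\partial_l$. The coefficient matrix of $A$ is symmetric with zero row sums. Hence $A$ is a differential operator on $\Sigma$, with smooth coefficients that do not depend on $n$. We obtain

$$d_n(T_n,p)=s^2+2\partial_vu+2\beta u+n^{-1}Au+2\,\mathrm E[\phi\zeta].$$

Let $\pi=w^4$, where $w\ge0$ is smooth with compact support in $\Sigma$. Multiply by $\pi$ and integrate by parts. The adjoint of $A$ satisfies $|A^*\pi|\le C_ww^2$, and $\pi\le C_ww^2$. On $\{w>0\}$, put $N=|\beta\pi-\operatorname{div}(\pi v)|/w^2$, which is bounded. With a possibly larger $C_w$,

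$$\int d_n\,\pi\,dp\ge\int_{w>0}\left\{s^2w^4-2sw^2\big(N+C_wn^{-1/2}\big)\right\}dp\ge-\int_{w>0}\big(N+C_wn^{-1/2}\big)^2dp.$$

Consequently,

$$\liminf_n\int d_n\,\pi\,dp\ge-\int_{\pi>0}\frac{(\beta\pi-\operatorname{div}(\pi v))^2}{\pi}\,dp.\tag{15}$$

*(b) The backward flow.* At a rest point of $v$ in the closed simplex, $I$ vanishes on the support of $p$. The function $I$ is convex, with a corner at each point of the support. The support therefore has at most two points.

On the edge joining $x_j<x_l$, put $\theta=p_l$ and $\alpha=x_j/(x_l-x_j)$. Then

$$R=\frac{\theta(1-\theta)}{\alpha+\theta},\qquad\dot\theta=\theta(1-\theta)R'(\theta),\qquad R''(\theta)<0.$$

Each edge thus contains exactly one rest point other than its ends, and the linearized backward flow has a positive eigenvalue there. The rest points are finite in number, and $R$ is strictly monotone along all other orbits. Hence every backward orbit converges to a rest point.

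We now use the centre-stable manifold theorem (Shub, 1987, Theorem III.7). If the derivative of a local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one, then the points whose iterates all stay near the fixed point lie on a submanifold of positive codimension. Applied to the time-one map of the backward flow, it shows that the points attracted by the rest points inside the edges form a null set. Almost every backward orbit in $\Sigma$ therefore converges to a vertex.

At the vertex $x_j$ we have $R=0$, and the eigenvalues of the backward flow are $-|x_l-x_j|/x_j<0$ for $l\ne j$. So the basin of the vertex is open, and the convergence is exponential, locally uniformly in the starting point. In particular, the integral of $R$ along the whole backward orbit is locally bounded on the basin.

*(c) Choice of the prior.* Choose $p^0\in O$ in the basin of a vertex. Let $S$ be a small disc around $p^0$ in the level set $\{R=R(p^0)\}$; it is a point if $k=2$. Since $\partial_vR>0$ along the orbits through $S$, the flow maps $\mathbb R\times S$ diffeomorphically onto an open subset of $\Sigma$. In the coordinates $(t,\sigma)\in\mathbb R\times S$ we have $v=\partial/\partial t$. By (14) and (b),

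$$\Lambda(t,\sigma):=\exp\int_0^t\beta(t',\sigma)\,dt'=\frac{\mu(0,\sigma)}{\mu(t,\sigma)}\exp\Big(-\int_0^tR(t',\sigma)\,dt'\Big)$$

is bounded on $\mathbb R\times S$.

Let $\eta\ge0$ be smooth with compact support, with $\eta=1$ on $[-1,1]$. Let $\chi\ge0$ be smooth with compact support in $S$, with $\chi(p^0)>0$. For $\tau\ge1$, define $\pi$ by

$$\pi\,dp=\Lambda(t,\sigma)\,\eta(t/\tau)^4\chi(\sigma)^4\,dt\,d\sigma .$$

This function has the form required in (a). The integral on the right of (15) equals

$$\frac{16}{\tau^2}\iint\Lambda(t,\sigma)\,\eta(t/\tau)^2\eta'(t/\tau)^2\chi(\sigma)^4\,dt\,d\sigma=O(1/\tau).$$

On the other hand, $\int_O\pi\,dp\ge\kappa$ for some $\kappa>0$ independent of $\tau$.

Suppose that $\sup_Od_n\le-\delta<0$ along a subsequence. By the hypothesis, applied to the support of $\pi$, the left side of (15) is at most $-\delta\kappa$. For large $\tau$ this contradicts (15). ∎

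Proposition 4 also has consequences when only continuous populations are considered. Fix $0<a_1<a_2$. Let $\mathcal P$ be the set of distributions on $[a_1,a_2]$, with the weak topology. Let $\mathcal D$ be the dense subset of those having an infinitely differentiable density supported in $(a_1,a_2)$.

We call $T_n$ a *moment correction* if, uniformly over samples from $[a_1,a_2]$,

$$T_n=\hat R_0+n^{-1}\gamma(F_n)+O(n^{-2}).$$

Here $F_n$ is the empirical distribution, and $\gamma(F)$ is a twice continuously differentiable function of a vector of finitely many expectations $\mathrm E\,g_j(X_1,\dots,X_l)$, each $g_j$ being continuous. The estimator $n\hat R_0/(n-1)$ is of this type. So is the bias-corrected estimator $\hat R_0-\beta(F_n)/n$, with $\beta=-R-\mu^{-1}\mathrm E[XI(X)]$ as in (14).

*Proposition 5.* The following two statements hold.

(I) Let $T_n$ be any estimators with $\limsup_n\sup_{F\in\mathcal D}d_n(T_n,F)\le0$. Then, for every nonempty open set $O\subset\mathcal P$,

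$$\liminf_n\ \sup_{F\in O\cap\mathcal D}d_n(T_n,F)\ge0.$$

(II) If $T_n$ is a moment correction, then $d_n(T_n,F)$ has a limit $d(F)$ for every $F\in\mathcal P$. If $d(F)<0$ for some $F\in\mathcal P$, then $d(F')>0$ for some $F'\in\mathcal D$.

*Proof.* (I) Truncation to $[0,1]$ does not increase the risk, so we may assume that $0\le T_n\le1$. The set $O$ contains a distribution with finite support $x_1<\dots<x_k$ in $(a_1,a_2)$, where $k\ge2$. Let $\Sigma$ be the corresponding simplex. Let $O_0$ be a ball in $\Sigma$ whose closure is contained in $O$.

Let $U,U_1,U_2,\dots$ be independent, with a common smooth density supported in $[-1,1]$. For $X$ with distribution $p\in\Sigma$, let $F_{p,n}$ be the distribution of $X+n^{-3}U$. For large $n$, $F_{p,n}$ belongs to $\mathcal D$ for all $p\in\Sigma$, and to $O$ for all $p\in O_0$. Define

$$\bar T_n(X_1,\dots,X_n)=\mathrm E_U\,T_n(X_1+n^{-3}U_1,\dots,X_n+n^{-3}U_n).$$

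The perturbation changes $R$ and $\hat R_0$ by $O(n^{-3})$. By Jensen's inequality,

$$d_n(\bar T_n,p)\le d_n(T_n,F_{p,n})+O(1/n),$$

uniformly in $p\in\Sigma$. It is now enough to apply Proposition 4 to $\bar T_n$ and $O_0$.

(II) Let $\dot\gamma$ be the influence function of $\gamma$. All the kernels involved are bounded, and $\hat\mu\ge a_1$. Taylor's formula and Hoeffding's decomposition therefore give, uniformly on $\mathcal P$,

$$\gamma(F_n)-\gamma(F)=\frac1n\sum_i\dot\gamma(X_i)+O(n^{-1}),\qquad\hat R_0-R=\frac1n\sum_iI(X_i)+O(n^{-1}),$$

with remainders measured in $L^2$. They also give $\mathrm E\hat R_0-R=\beta/n+O(n^{-3/2})$. Hence $d_n(T_n,F)$ converges uniformly on $\mathcal P$ to

$$d(F)=\gamma(F)^2+2\beta(F)\gamma(F)+2\,\mathrm E[\dot\gamma(X)I(X)],$$

which is weakly continuous.

Suppose that $d\le0$ on $\mathcal D$ and $d(F)<0$ for some $F$. Then the hypothesis of (I) holds, but its conclusion fails for the open set $O=\{d<d(F)/2\}$. This is a contradiction. ∎

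*Remark 3.* The estimator (2) satisfies the hypothesis of (I) when $b\to0$ and $b\sqrt n\to\infty$. There is no conflict with (5), because $M$ is unbounded on $O\cap\mathcal D$ for every nonempty open $O$. Statement (I) shows that, for any estimator satisfying that hypothesis, a guaranteed gain must depend on some feature of the population that is not weakly continuous. The height of the density is such a feature, and the kernel step supplies it.

*Remark 4.* The gain in (5) is of second order, and its interest is mainly theoretical. Since $0\le\hat R_{\hat h}-\hat R_0\le1/(2n)$, the usual large-sample confidence intervals may be centred at either estimator. We do not claim that $\hat R_{\hat h}$ cannot be improved in its turn, and our results do not cover populations with infinite variance.

## RIASSUNTO

*Miglioramento al secondo ordine dell'indice di Gini campionario: il ruolo del metodo del nucleo*

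Si propone una scelta dell'ampiezza di banda per lo stimatore nucleo dell'indice di Gini. Uniformemente sulle popolazioni positive con coefficiente di variazione limitato, l'errore quadratico medio supera quello dell'indice campionario al più di $o(n^{-2})$. Esso è inferiore di un termine di ordine $n^{-2}$ se esiste una densità $f$ con $x^2f(x)$ limitata. Per popolazioni con un dato supporto finito, nessun miglioramento localmente uniforme di tale ordine è possibile. Per redditi in un intervallo compatto, ogni correzione regolare basata sui momenti che guadagni a tale ordine per qualche popolazione perde per qualche densità regolare.

## SUMMARY

*Second-order improvement of the sample Gini index: the role of the kernel method*

We give a data-driven bandwidth for the kernel estimator of the Gini index, based on the height of a preliminary density estimate. Uniformly over positive populations with bounded coefficient of variation, its mean squared error exceeds that of the sample index by at most $o(n^{-2})$. It is smaller by a term of order $n^{-2}$ whenever there is a density $f$ with $x^2f(x)$ bounded. For populations with a given finite support, no locally uniform improvement of this order exists. For incomes in a compact interval, every smooth moment correction that gains at this order for some population loses for some smooth density.
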